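# A One-Induction Proof of the Weighted Rademacher Bound for Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

We study the target error of a classifier trained on weighted data from several source domains together with a few labeled target samples. Chattopadhyay et al. bounded this error by a weighted Rademacher complexity and a divergence between the domains. Their proof, like the standard proofs of related bounds, treats concentration and symmetrization in two separate stages. In this paper we replace both stages by one induction over the samples, whose step consists of a midpoint inequality and Hoeffding's lemma for a single bounded random variable. The proof needs no ghost sample, McDiarmid inequality, two-sided uniform convergence or union bound. It gives both inequalities of the original theorem at every confidence level, and it halves the coefficient of the complexity term. The two classical facts it uses are each proved in a few lines.

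## 1. INTRODUCTION

Physiological signals vary widely between people, so a fatigue detector trained on one group of subjects may perform poorly on a new subject. Multi-source domain adaptation treats each training subject as a source and weights its samples by their relevance to the new subject, the target. For this setting, Theorem 1 of [Chattopadhyay et al. 2012] bounds the target error of the classifier that minimizes a weighted empirical error (see also [Sun et al. 2011]). We call it the *original theorem*.

Most of the work in its proof goes into controlling a supremum over the hypothesis class. First, McDiarmid's inequality shows that the supremum is close to its mean. Second, the mean is bounded by drawing a ghost sample, exchanging points between the two samples at random, and splitting the result into two Rademacher averages.

In this paper we show that the second stage can be absorbed into the first. The proof of McDiarmid's inequality already visits the samples one at a time, and a *single* summand can be symmetrized in one line: $U-\mathbb EU$ is the midpoint of $2U$ and $\mathbb E[-2U]$. One pass over the samples therefore produces the complexity term and the confidence term together. We apply this pass once, to the error relative to the best target classifier.

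Section 2 states the results, Section 3 credits earlier work, and Section 4 compares the proofs. The proof itself is in Appendices A and B.

## 2. PROPOSED FRAMEWORK

### 2.1. Problem Setting and Motivation

Let $\mathbb H$ be a class of functions $X\to\{-1,+1\}$, evaluated by the zero-one loss. The target $\mathbb D_T$ and the sources $\mathbb D_1,\dots,\mathbb D_k$ are distributions on $X\times\{-1,+1\}$. This includes the case where each domain has a deterministic labeling function. The sample $S$ consists of $n_0\ge1$ target points and $n_s\ge1$ points from source $s$, all independent.

Fix nonnegative weights $\mu$, $\beta^s$ and $\alpha_i^s$, and put

$$\mathbb D_{\alpha,\beta}=\sum_{s=1}^k\sum_{i=1}^{n_s}\frac{\beta^s\alpha_i^s}{n_s}\,\mathbb D_s .$$

This is a probability measure when the weights are normalized, but we do not need normalization. Let $\epsilon_T(h)$ and $\epsilon_{\alpha,\beta}(h)$ be the measure of $\{h(x)\ne y\}$ under $\mathbb D_T$ and $\mathbb D_{\alpha,\beta}$ respectively.

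Give each target point the weight $1/n_0$, and give the $i$-th point of source $s$ the weight $\mu\beta^s\alpha_i^s/n_s$. List all the points as $(x_1,y_1),\dots,(x_m,y_m)$, with weights $\gamma_1,\dots,\gamma_m$. The empirical and true joint errors are

$$\hat J(h)=\sum_{i=1}^m\gamma_i\mathbf 1[h(x_i)\ne y_i],\qquad J(h)=\mathbb E\hat J(h)=\mu\,\epsilon_{\alpha,\beta}(h)+\epsilon_T(h).\tag{1}$$

The goal is to compare $\epsilon_T(\hat h)$ with $\epsilon_T(h_T^*)$, in the notation of Table I.

Table I. Notation.

| Notation | Explanation |
|---|---|
| $\hat h$ | A minimizer of $\hat J$ over $\mathbb H$ |
| $h_T^*$ | A fixed minimizer of $\epsilon_T$ over $\mathbb H$ |
| $\Gamma$ | $(\gamma_1^2+\dots+\gamma_m^2)^{1/2}$ |
| $\lambda_{\alpha,\beta}$ | $\inf_{h\in\mathbb H}\{\epsilon_T(h)+\epsilon_{\alpha,\beta}(h)\}$ |
| $\sigma_1,\dots,\sigma_m$ | Independent uniform signs, independent of everything else |

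Expectations of random functions on $\mathbb H$ are taken pointwise. We make the usual assumption, tacit in the original, that the suprema over $\mathbb H$ that occur are jointly measurable. It holds automatically when $\mathbb H$ is countable.

### 2.2. Theoretical Analysis

**DEFINITION 1.** *The weighted Rademacher complexity and its one-sided version are*

$$\Re_S(\mathbb H)=\mathbb E_{S,\sigma}\sup_{h\in\mathbb H}\Big|\sum_i\gamma_i\sigma_ih(x_i)\Big|,\qquad R=\mathbb E_{S,\sigma}\sup_{h\in\mathbb H}\sum_i\gamma_i\sigma_ih(x_i).$$

The first quantity is the one in the original theorem. As in Appendix A of that paper, it is averaged over both the sample and the signs. Clearly $0\le R\le\Re_S(\mathbb H)$.

We use two classical facts, both proved in Appendix C.

**Fact 1** [Hoeffding 1963]. *If a real random variable $Y$ always lies within $c$ of some constant, then $\mathbb Ee^{tY}\le\exp(t\,\mathbb EY+t^2c^2/2)$ for all real $t$.*

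**Fact 2** [Vapnik and Chervonenkis 1971; Sauer 1972; Shelah 1972]. *A class of VC dimension $d$, where $1\le d\le m$, realizes at most $(em/d)^d$ sign patterns on any $m$ points.*

Fact 2 is needed only for the VC form of the theorem. The next lemma is the result of the induction.

**LEMMA 1.** *Let $U_1,\dots,U_m$ be independent random real functions on $\mathbb H$ with $|U_i(h)|\le\gamma_i$ for all $h$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_h\sum_i\big(U_i(h)-\mathbb EU_i(h)\big)\le\mathbb E\sup_h\sum_i2\sigma_iU_i(h)+\Gamma\sqrt{2\log(1/\delta)}.$$

Appendix A contains the proof.

### 2.3. Error Bound on Target Domain Data

**DEFINITION 2** [Ben-David et al. 2010]. *The $\mathbb H\Delta\mathbb H$-divergence between the weighted sources and the target is*

$$d_{\mathbb H\Delta\mathbb H}=2\sup_{h,h'\in\mathbb H}\big|\mathbb D_{\alpha,\beta}(h\ne h')-\mathbb D_T(h\ne h')\big|.$$

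**THEOREM 1.** *Fix $\mu,\alpha,\beta$, and put $B=\frac{\mu}{1+\mu}(2\lambda_{\alpha,\beta}+d_{\mathbb H\Delta\mathbb H})$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\frac{R+\Gamma\sqrt{2\log(1/\delta)}}{1+\mu}+B.\tag{2}$$

*On the same event,*

$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\frac{2\Re_S(\mathbb H)}{1+\mu}+\frac2{1+\mu}\sqrt{\frac{\Gamma^2\log(2/\delta)}2}+B,\tag{3}$$

*and, if $\mathbb H$ has VC dimension $d$ with $1\le d\le m$,*

$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\frac2{1+\mu}\sqrt{\frac{\Gamma^2\log(2/\delta)}2}\left(\sqrt{2d\log\frac{em}d}+1\right)+B.\tag{4}$$

Appendix B contains the proof. Inequalities (3) and (4) are exactly inequalities (16) and (17) of the original theorem, and (2) is stronger than both. The condition $1\le d\le m$ is implicit in the original, which also uses Fact 2. Section 4.2 shows that it cannot simply be dropped.

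## 3. RELATED WORK

Ben-David et al. [2010] introduced bounds of this form using the VC dimension. The comparison of source and target errors in Step 2 of Appendix B is their argument, and the original proof uses it too. Zhang et al. [2012] developed deviation and symmetrization inequalities for multiple sources. Konstantinov and Lampert [2019] bounded the excess target error with one weight per source. Awasthi et al. [2023] gave a one-sided uniform bound with arbitrary instance weights, in which the Euclidean norm of the weights plays the same role as here.

The inequality in Lemma 1 is the classical Rademacher bound [Koltchinskii 2001; Bartlett and Mendelson 2002], written for unequal summands, and we make no claim to its statement. Its usual proof combines bounded differences [McDiarmid 1989] with symmetrization [Giné and Zinn 1984]. Recent treatments still take this route, for example Theorem 9.5 of [Bandeira et al. 2026]. Subtracting the loss of a fixed comparator is also standard [Koltchinskii 2011], and the exponential estimate in Step 3 of Appendix B is the argument of Massart [2000].

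The closest antecedent of our induction comes from online learning. Rakhlin et al. [2012] use potentials in which the past is kept and the future is replaced by a randomly signed sum. The functional $F_j$ in Appendix A is the analogue of their conditional sequential Rademacher complexity for independent data. Rakhlin and Sridharan [2015] derive tail bounds from such ideas, through tangent sequences and the existence of prediction strategies. Our argument needs neither of these.

Iterating Fact 1 conditionally is the method of Hoeffding [1963] and Azuma [1967]. The midpoint inequality is the convexity part of classical symmetrization, restricted to one summand. Our contribution is to combine these two into a single step and thereby obtain a short, complete proof of the original theorem.

## 4. RESULTS AND ANALYSIS

### 4.1. Comparison of the Proofs

Table II compares our proof with the original and with the shortest one we can assemble from the standard arguments above. That baseline applies McDiarmid's inequality once, to the excess loss, and then symmetrizes.

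Table II. Ingredients of the three proofs.

| Ingredient | Original | Baseline | This paper |
|---|---|---|---|
| McDiarmid's inequality | Twice | Once | No |
| Induction with Fact 1 | Inside McDiarmid's inequality | Inside McDiarmid's inequality | Written out |
| Ghost sample and random exchanges | Yes | Yes | No |
| Two-sided convergence and union bound | Yes | No | No |
| Complexity of an auxiliary disagreement class | Yes | No | No |
| Triangle inequality between domains | Yes | Yes | Yes |
| Pattern counting, for (4) only | Yes | Yes | Yes |

The proof of Lemma 1 has the same steps as the proof of McDiarmid's inequality *alone*, with the martingale identity replaced by the one-line inequality (5). The separate symmetrization argument is saved. A reader who takes McDiarmid's inequality for granted also gains, because iterating (5) bounds the expected supremum without a ghost sample.

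### 4.2. Scope of the Theorem

*Confidence levels.* The original derivation of (4) replaces $\Gamma$ by $\Gamma\sqrt{\log(2/\delta)/2}$, which is an upper bound only when $\delta\le2e^{-2}$. It also applies Massart's estimate to an absolute value without doubling the number of patterns. Neither issue arises here, because (2) contains the one-sided complexity $R$ with half the original coefficient.

*The range of $d$.* The right side of (4) is undefined for $d>em$, and the inequality fails for $d=\lfloor em\rfloor$. To see this, take one source, $\mu=\beta^1=\alpha_i^1=1$ and $n_0=n_1=m/2$. Let both domains be uniform on $d$ points labeled $+1$, and let $\mathbb H$ contain all sign functions on these points. The empirical minimizer that predicts $-1$ off the sample has error at least $1-m/d$, which tends to $1-1/e$. For fixed $\delta$, the right side of (4) is $O(m^{-1/2})$, since $d\log(em/d)\le1$.

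*The weights.* As in the original theorem, the weights are fixed. Neither statement covers weights fitted on the sample $S$ itself.

## 5. CONCLUSIONS

We proved the weighted Rademacher bound for multi-source domain adaptation by symmetrizing each sample at the moment its exponential moment is estimated. This turns the two stages of the usual proof into one short induction. Both original inequalities follow for all $\delta\in(0,1)$ from the sharper bound (2).

## APPENDIX

### A: Proof of Lemma 1

PROOF. For a bounded function $v$ on $\mathbb H$ and $0\le j\le m$, define the number

$$F_j(v)=\mathbb E\sup_h\Big(v(h)+\sum_{i>j}2\sigma_iU_i(h)\Big).$$

The deterministic functional $F_j$ is an average of translates of the supremum, so it inherits two properties of the supremum:

- (a) $|F_j(v)-F_j(w)|\le\sup_h|v(h)-w(h)|$;
- (b) $F_j(\mathbb EV)\le\mathbb EF_j(V)$ for a bounded random function $V$. In particular, $F_j$ is convex.

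Fix $j\ge1$ and $v$, and let $Y=F_j(v+U_j-\mathbb EU_j)$. The argument of $F_j$ is the midpoint of $v+2U_j$ and $\mathbb E[v-2U_j]$. By (b) and independence,

$$\mathbb EY\le\tfrac12\mathbb EF_j(v+2U_j)+\tfrac12\mathbb EF_j(v-2U_j)=F_{j-1}(v).\tag{5}$$

By (a), $Y$ lies within $\gamma_j$ of the constant $F_j(v-\mathbb EU_j)$. So for $t>0$, Fact 1 gives

$$\mathbb Ee^{tF_j(v+U_j-\mathbb EU_j)}\le e^{t^2\gamma_j^2/2}\,e^{tF_{j-1}(v)}.\tag{6}$$

Let $V_j=\sum_{i\le j}(U_i-\mathbb EU_i)$. Since $V_{j-1}$ is independent of $U_j$, we may put $v=V_{j-1}$ in (6) and average. Doing so for $j=m,\dots,1$ yields

$$\mathbb Ee^{tF_m(V_m)}\le e^{t^2\Gamma^2/2}\,e^{tF_0(0)}.$$

By Markov's inequality, $F_m(V_m)>F_0(0)+t\Gamma^2$ has probability at most $e^{-t^2\Gamma^2/2}$. Now $F_m(V_m)=\sup_hV_m(h)$ and $F_0(0)=\mathbb E\sup_h\sum_i2\sigma_iU_i(h)$. Taking $t=\sqrt{2\log(1/\delta)}/\Gamma$ proves the lemma. □

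### B: Proof of Theorem 1

PROOF. *Step 1: the joint error.* Write $g=h_T^*$ and set

$$U_i(h)=\tfrac12\gamma_iy_i\big(h(x_i)-g(x_i)\big),\qquad\text{so that }|U_i(h)|\le\gamma_i.$$

Given $S$, the products $\sigma_iy_i$ are independent uniform signs. In $\sum_i2\sigma_iU_i(h)$, the part involving $g$ does not depend on $h$ and has mean zero. Hence $\mathbb E\sup_h\sum_i2\sigma_iU_i(h)=R$.

Since $\mathbf 1[h(x)\ne y]=(1-yh(x))/2$, we have $\sum_iU_i(h)=\hat J(g)-\hat J(h)$. By Lemma 1, with probability at least $1-\delta$, every $h\in\mathbb H$ satisfies

$$\hat J(g)-\hat J(h)+J(h)-J(g)\le R+\Gamma\sqrt{2\log(1/\delta)}.$$

As $\hat J(g)\ge\hat J(\hat h)$, on this event

$$J(\hat h)-J(g)\le R+\Gamma\sqrt{2\log(1/\delta)}.\tag{7}$$

*Step 2: the target error.* For $h,h'\in\mathbb H$ we have, pointwise,

$$\big|\mathbf 1[h(x)\ne y]-\mathbf 1[h(x)\ne h'(x)]\big|\le\mathbf 1[h'(x)\ne y].$$

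Integrating under $\mathbb D_T$ and under $\mathbb D_{\alpha,\beta}$, and using Definition 2, gives

$$|\epsilon_T(h)-\epsilon_{\alpha,\beta}(h)|\le\epsilon_T(h')+\epsilon_{\alpha,\beta}(h')+\tfrac12d_{\mathbb H\Delta\mathbb H}.$$

Take the infimum over $h'$ and multiply by $\mu$. By (1),

$$|(1+\mu)\epsilon_T(h)-J(h)|\le\mu\big(\lambda_{\alpha,\beta}+\tfrac12d_{\mathbb H\Delta\mathbb H}\big).$$

Using this at $\hat h$ and at $g$ in (7) proves (2). Since $R\le2\Re_S(\mathbb H)$ and $\log(1/\delta)\le\log(2/\delta)$, inequality (3) follows.

*Step 3: the VC form.* Given $S$, the vectors $(h(x_i))_{i\le m}$ form a set $A_S$ of size at most $N=(em/d)^d$, by Fact 2. For $t>0$, Jensen's inequality and Fact 1, applied to each sign, give

$$e^{tR}\le\mathbb E_S\sum_{a\in A_S}\prod_i\mathbb E_{\sigma_i}e^{t\gamma_i\sigma_ia_i}\le Ne^{t^2\Gamma^2/2}.$$

Taking $t=\sqrt{2\log N}/\Gamma$ gives $R\le\Gamma\sqrt{2\log N}$. Because $2\log(2/\delta)\ge2\log2>1$,

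$$R+\Gamma\sqrt{2\log(1/\delta)}\le\Gamma\sqrt{2\log(2/\delta)}\,\big(\sqrt{2\log N}+1\big).$$

Substituting this into (2) proves (4). □

### C: More Details on the Two Classical Facts

These are the standard arguments, included so that the paper relies on no outside result.

PROOF OF FACT 1. Suppose $|Y-a|\le c$, and let $\psi(t)=\log\mathbb Ee^{tY}$. Then $\psi(0)=0$ and $\psi'(0)=\mathbb EY$. The second derivative $\psi''(t)$ is the variance of $Y$ under the law with density $e^{tY-\psi(t)}$. This is at most the second moment about $a$, hence at most $c^2$. Taylor's theorem gives the claim. □

PROOF OF FACT 2. Fix $0<p\le1$. We show by induction on $n$, for all $d\ge0$, that if $A\subseteq\{-1,+1\}^n$ shatters no set of $d+1$ coordinates, then $|A|\le(1+p)^np^{-d}$.

If $n=0$ or $d=0$, then $|A|\le1$. Otherwise delete the last coordinate. Let $A'$ be the set of resulting vectors, and let $A''$ be the set of those that arise twice. Then $A'$ shatters no $d+1$ coordinates, and $A''$ shatters no $d$ coordinates. Therefore

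$$|A|=|A'|+|A''|\le(1+p)^{n-1}\big(p^{-d}+p^{1-d}\big)=(1+p)^np^{-d}.$$

With $n=m$ and $p=d/m$, this is at most $(em/d)^d$. □
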